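\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\title{Faster tomography for superpositions of CSS states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is open whether $n$-qubit states of stabilizer rank $k$ can be learned in $\poly(n,k)$ time. The best known protocol takes time $\poly(n)\,2^{O(\sqrt{k\log k})}$ at constant accuracy. We improve on this when the $k$ components are CSS states, with no assumption on their coefficients. If their supports have equal size, we learn the state to infidelity $\eps$ in $\poly(n,k,1/\eps)$ time. More generally, we efficiently learn every state that is within a polynomial factor of equality in the support uncertainty principle for the computational and Hadamard bases. For arbitrary CSS components and constant accuracy, we obtain time $\poly(n)\,2^{\widetilde O(k^{1/3})}$ by bounding the approximate stabilizer extent by $2^{\widetilde O(k^{1/3})}$. The question for general stabilizer components remains open.
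\end{abstract}

\section{Introduction}\label{sec:intro}

A state has stabilizer rank at most $k$ if it can be written as
\[
\ket{\psi}=\sum_{i=1}^k c_i\ket{\phi_i},\qquad c_i\in\mathbb C,
\]
with stabilizer states $\ket{\phi_i}$. Dutt~\cite{Dut26} asked whether such a state can be learned from copies in $\poly(n,k,1/\eps)$ time. The obstacle is cancellation. Tomography takes time polynomial in the stabilizer extent $\xi(\psi)$, the least value of $\sum_i|c_i|$ over all decompositions~\cite{BBC19,AD26,ADGG26}, but a short decomposition may have enormous coefficients. The extent was first bounded by a function of $k$ in~\cite{MT25}. The bound was improved to $k^{O(k)}$ in~\cite{KS26}, to $2^{O(k)}$ in~\cite{Dut26}, and concurrently to $2^{O(\sqrt{k\log k})}$ by Sinha and Lovitz~\cite{SL26}. These results give polynomial time only for $k$ up to about $\log^2n$. Exponential lower bounds on the rank of magic states have since been obtained from tensor geometry~\cite{LZ26,LR26}. They concern particular target states and do not supply a learning algorithm.

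We study the question when the components are \emph{CSS states},
\begin{equation}\label{eq:css}
\ket{\phi}=\frac1{\sqrt{|V|}}\sum_{x\in a+V}(-1)^{b\cdot x}\ket{x},\qquad V\le\F^n,\quad a,b\in\F^n .
\end{equation}
These are the stabilizer states whose generators can each be taken to be of $X$-type or of $Z$-type. We call $\dim V$ the \emph{dimension} of $\ket\phi$. The \emph{CSS rank} of a vector is the least number of CSS states whose span contains it. Write $\widehat\psi=H^{\otimes n}\psi$. Our first result answers the question for CSS components of equal dimension.

\begin{theorem}\label{thm:poly}
Let $\eps,\delta\in(0,1)$ and $K\ge1$. Suppose an unknown $n$-qubit state $\ket\psi$ satisfies
\[
|\supp\psi|\cdot|\supp\widehat\psi|\le K2^n .
\]
There is an algorithm using $\poly(n,K,1/\eps,\log(1/\delta))$ time and copies that, with probability at least $1-\delta$, outputs a description of a state $\ket\phi$ with $|\ip\psi\phi|^2\ge1-\eps$. From this description one can efficiently prepare $\ket\phi$ and compute its amplitudes up to normalization.

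In particular, a superposition of $k$ CSS states whose dimensions differ by at most $w$ can be learned in $\poly(n,k,2^w,1/\eps,\log(1/\delta))$ time.
\end{theorem}

The case $w=0$ includes superpositions of polynomially many coset states of equal size, and of polynomially many Choi states of CNOT circuits. After Hadamard gates on one side, it also includes superpositions of graph states with a common known bipartition. These graphs may be dense and unrelated to each other.

Without a restriction on the dimensions, we lower the power of $k$ in the exponent from $1/2$ to $1/3$. Throughout, logarithms are binary and $\lambda=\lceil\log(4k)\rceil$.

\begin{theorem}\label{thm:cube}
Let $\eps,\delta\in(0,1)$. Suppose an unknown $n$-qubit state $\ket\psi$ is the image, under an unknown Clifford unitary, of a state of CSS rank at most $k$. There is an algorithm that, with probability at least $1-\delta$, outputs a stabilizer decomposition of a state $\ket\phi$ with $|\ip\psi\phi|^2\ge1-\eps$. Its time and copy complexity is
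\[
\poly(n,1/\eps,\log(1/\delta))\cdot2^{O(\lambda^6(k\log(2/\eps))^{1/3})}.
\]
\end{theorem}

This follows from a bound on the approximate extent
\[
\xi_\eps(\psi)=\min\{\xi(y):\norm{\psi-y}\le\eps\norm\psi\}.
\]

\begin{theorem}\label{thm:extent}
Let $\ket\psi$ be a normalized superposition of $k$ CSS states and let $\eps\in(0,1)$.
\begin{enumerate}[$(i)$]
\item We have $\log\xi_\eps(\psi)\le O\big(\lambda^6(k\log(2/\eps))^{1/3}\big)$.
\item If the dimensions differ by at most $w$, then $\log\xi_\eps(\psi)\le O\big(\lambda^4(\lambda^4+w+\log(1/\eps))\big)$.
\end{enumerate}
\end{theorem}

Part $(ii)$ uses only the supports of $\psi$ and $\widehat\psi$, which cancellation cannot enlarge. For part $(i)$ we sort the components by dimension and cut the list at intervals of about $m$. Only about $k/m$ components lie near the cuts. We remove them about $m$ at a time, using the Pauli projections of~\cite{Dut26} in the block form of~\cite{SL26}. The two costs, $m$ and $k/m^2$, balance at $m=k^{1/3}$. Two new arguments are needed. Lemma~\ref{lem:cut} makes a cut when the nearby components are too scattered to be removed in blocks. Claim~\ref{claim:drift} shows that the projections are unlikely to move distant components onto a cut.

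We do not improve on~\cite{SL26} for general stabilizer components, or for the exact extent.

\section{Proof of main results}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Notation.}
We view vectors as functions on $\F^n$ and write $\one_A\psi$ for the restriction of $\psi$ to a set $A$. As in~\cite{Dut26}, $\xi$ is the unsquared $\ell_1$ norm. The \emph{stabilizer fidelity} of a state is its largest squared overlap with a stabilizer state. For a signed Hermitian Pauli $P$, let $\Pi_P^\pm=(\id\pm P)/2$. For a stabilizer group $S$, let $\Pi_S=|S|^{-1}\sum_{P\in S}P$, and call $\log|S|$ the \emph{rank} of $S$. These projectors send stabilizer states to multiples of stabilizer states, so they do not increase $\xi$.

If $\phi$ is a CSS state of dimension $d$, then $\widehat\phi$ is one of dimension $n-d$, up to sign. If $P=\pm Z^u$, then Eq.~\eqref{eq:css} leaves three possibilities for $\Pi_P^-\phi$. It is zero if $P\phi=\phi$, it is $\phi$ if $P\phi=-\phi$, and otherwise it is a multiple of a CSS state of dimension $d-1$. The same holds for $P=\pm X^u$, with $d+1$ in place of $d-1$.

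The first item below is the uncertainty principle of Donoho and Stark~\cite{DS89}.

\begin{fact}\label{fact:support}
Suppose $\supp\widehat\psi\subseteq B$.
\begin{enumerate}[$(i)$]
\item For every set $A$, we have $\norm{\one_A\psi}\le\sqrt{|A||B|/2^n}\,\norm\psi$.
\item For every affine subspace $W$, we have $\xi(\one_W\psi)\le\sqrt{|W||B|/2^n}\,\norm\psi$.
\end{enumerate}
\end{fact}
\begin{proof}
Write $\psi=\sum_{y\in B}\widehat\psi(y)\chi_y$ with $\chi_y(x)=2^{-n/2}(-1)^{x\cdot y}$. The coefficients have $\ell_1$ norm at most $\sqrt{|B|}\norm\psi$. The vector $\one_A\chi_y$ has norm $\sqrt{|A|/2^n}$, and it is a multiple of a CSS state if $A$ is affine.
\end{proof}

\begin{fact}\label{fact:orth}
If at most $k+2$ vectors $x_j$ satisfy $|\ip{x_j}{x_l}|\le2^{-\lambda}\norm{x_j}\norm{x_l}$ for all $j\ne l$, then $\sum_j\norm{x_j}^2\le2\norm{\sum_jx_j}^2$.
\end{fact}
\begin{proof}
The cross terms total at most $(k+1)2^{-\lambda}\sum_j\norm{x_j}^2\le\frac12\sum_j\norm{x_j}^2$ in absolute value.
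\end{proof}

\paragraph{CSS codes.}
Subspaces $U\le V\le\F^n$ and vectors $a,b$ define the \emph{CSS code}
\[
C=\{f:\ \supp f\subseteq a+V,\ \ f(x+u)=(-1)^{b\cdot u}f(x)\text{ for all }x\in\F^n,\ u\in U\}.
\]
It has $q(C)=\dim V-\dim U$ logical qubits. A CSS state in $C$ has dimension between $\dim U$ and $\dim V$. The cosets of $U$ in $a+V$ are the \emph{blocks} of $C$. Every $f\in C$ has constant modulus on each block, and its restriction to a block lies in $C$. The Hadamard transform $\widehat C$ is a CSS code with subspaces $V^\perp\le U^\perp$.

Choose a linear isomorphism $E$ from $\F^{q(C)}$ to a complement of $U$ in $V$. The map
\[
\ket z\mapsto|U|^{-1/2}\sum_{u\in U}(-1)^{b\cdot u}\ket{a+Ez+u}
\]
is a Clifford isometry onto $C$, and the preimage of each CSS state in $C$ is a CSS state up to sign. To bound the extent of a sum of CSS states in $C$, we may therefore work on $q(C)$ qubits.

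For codes $C,C'$ with subspaces $U\le V$ and $U'\le V'$, put
\[
\alpha(C,C')=\dim U-\dim(U\cap V').
\]
At most a $2^{-\alpha(C,C')}$ fraction of any block of $C$ lies in the support $a'+V'$ of $C'$. We call the codes \emph{separated} if $\max\{\alpha(C,C'),\alpha(C',C)\}\ge3\lambda$. Unit vectors from separated codes thus have overlap at most $2^{-3\lambda/2}$. Since $\alpha(\widehat C,\widehat{C'})=\alpha(C',C)$, separation is preserved by the Hadamard transform.

The next lemma adapts the clustering of~\cite{SL26} to this notion.

\begin{lemma}\label{lem:cluster}
For every list of CSS states and every integer $m\ge1$, one of the following holds.
\begin{enumerate}[$(i)$]
\item Some CSS code $C$ with $q(C)\le12\lambda m$ contains at least $m$ members of the list.
\item The list can be partitioned into nonempty clusters contained in pairwise separated CSS codes, each with $q\le6\lambda m$.
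\end{enumerate}
\end{lemma}
\begin{proof}
Two codes $C,C'$ are contained in a code $C''$ with
\[
V''=V+V'+\langle a+a'\rangle,\qquad U''=\{u\in U\cap U':(b+b')\cdot u=0\}.
\]
Hence $q(C'')\le q(C)+q(C')+\dim(U+U')-\dim(V\cap V')+2$. The space $V\cap V'$ contains $(U\cap V')+(U'\cap V)$, which has codimension at most $\alpha(C,C')+\alpha(C',C)$ in $U+U'$. If the codes are not separated, this gives $q(C'')\le q(C)+q(C')+6\lambda$.

Start with singleton clusters, whose codes have $q=0$, and repeatedly merge two clusters whose codes are not separated. A cluster of size $r$ has $q\le6\lambda(r-1)$. If a cluster ever reaches size $m$, the first such cluster has size less than $2m$ and gives $(i)$. Otherwise the process ends with $(ii)$.
\end{proof}

\paragraph{Prior results.}
Besides the bound $\xi(\psi)\le2^{O(\sqrt{k\lambda})}\norm\psi$ for stabilizer rank $k$~\cite{SL26}, we use two results. The first is the polynomial-time self-correction algorithm for stabilizer states.

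\begin{theorem}[\cite{AD25,ADGG26}]\label{thm:weak}
There are a constant $c_1$ and an algorithm with the following guarantee. Given $\tau,\delta$ and copies of an $n$-qubit pure state $\ket\omega$ of stabilizer fidelity at least $\tau$, it runs in $\poly(n,1/\tau,\log(1/\delta))$ time. With probability at least $1-\delta$, it outputs a stabilizer state $\ket\phi$ with $|\ip\phi\omega|^2\ge(\tau/2)^{c_1}$.
\end{theorem}

The second combines the Balog--Szemer\'edi--Gowers and polynomial Freiman--Ruzsa theorems. Let $\mathsf E(S)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $S$.

\begin{theorem}[\cite{TV06,GGMT25}]\label{thm:pfr}
There is a constant $c_2$ such that, for every nonempty $S\subseteq\F^n$ with $\mathsf E(S)\ge\kappa|S|^3$, some affine subspace $W$ satisfies $|W|\le|S|$ and $|S\cap W|\ge(\kappa/2)^{c_2}|S|$.
\end{theorem}

\subsection{Upper bound on extent for comparable dimensions}

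Call $\psi$ \emph{$(k,w)$-balanced} if, for some integer $d$, its support lies in a union of $k$ affine subspaces of dimension at most $d$, and $|\supp\widehat\psi|\le k2^{n-d+w}$. A sum of $k$ CSS states with dimensions in $[d-w,d]$ is $(k,w)$-balanced. Theorem~\ref{thm:extent}$(ii)$ is thus a special case of the following lemma.

\begin{lemma}\label{lem:balanced}
For $\eps\in(0,1)$ and an integer $w\ge0$, every $(k,w)$-balanced vector satisfies
\[
\xi_\eps(\psi)\le2^{O(\lambda^4(\lambda^4+w+\log(1/\eps)))}\norm\psi .
\]
\end{lemma}
\begin{proof}
We construct a short signed sum of indicators of affine subspaces that equals $1$ on almost all of $\supp\psi$. The construction combines ball growing~\cite{Awe85} with isolation~\cite{VV86}.

We may assume that $0\le d\le n$ and that the covering subspaces $A_1,\dots,A_k$ have dimension exactly $d$. Let $V_i$ be the linear subspace parallel to $A_i$. Set
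\[
\operatorname{dist}(i,j)=d-\dim(V_i\cap V_j),\qquad T=16\lambda^3,\qquad R=w+2(T+2)\lambda+2\lceil\log(1/\eps)\rceil,
\]
and let $\mathcal B(i,\rho)=\{j:\operatorname{dist}(i,j)\le\rho\}$. The set
\[
\Gamma_{j,\rho}=\bigcup_{i\in\mathcal B(j,\rho)}(A_i+V_j)
\]
is a disjoint union of at most $k2^\rho$ cosets of $V_j$. Each such coset meets $A_i$ in at most $2^{d-\operatorname{dist}(i,j)}$ points. Therefore
\begin{equation}\label{eq:nearfar}
A_i\subseteq\Gamma_{j,\rho}\ \text{ if }j\in\mathcal B(i,\rho),\qquad
|A_i\cap\Gamma_{j,\rho}|\le k2^{d-R}\ \text{ if }j\notin\mathcal B(i,\rho+R).
\end{equation}

For $J\subseteq[k]$, say that $(\rho,J)$ \emph{isolates} $i$ if $J\cap\mathcal B(i,\rho+R)$ has exactly one element and that element lies in $\mathcal B(i,\rho)$. Draw $\rho\in\{0,R,\dots,(\lambda-1)R\}$ and $p\in\{2^{-1},\dots,2^{-\lambda}\}$ uniformly, and put each index in $J$ independently with probability $p$.

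Fix $i$. Since $2^\lambda>k$, some choice of $\rho$ has $s:=|\mathcal B(i,\rho+R)|\le2|\mathcal B(i,\rho)|$. Some choice of $p$ has $1/4<ps\le1/2$. With these choices, $i$ is isolated with probability at least $(s/2)p(1-ps)\ge1/16$. So one draw isolates $i$ with probability at least $1/(16\lambda^2)$, and $T$ independent draws all fail with probability at most $e^{-\lambda}<1/k$. By the union bound, we can fix pairs $(\rho_t,J_t)_{t\in[T]}$ such that every $i$ is isolated by one of them. Define
\[
h_t=\sum_{j\in J_t}\one_{\Gamma_{j,\rho_t}},\qquad h=1-\prod_{t=1}^T(1-h_t).
\]

If $(\rho_t,J_t)$ isolates $i$, then Eq.~\eqref{eq:nearfar} gives $h_t=1$ on all but $k^22^{d-R}$ points of $A_i$. Thus $h=1$ on all but $k^32^{d-R}$ points of $\supp\psi$. Since $|1-h|\le k^T$ everywhere, Fact~\ref{fact:support}$(i)$ gives
\[
\norm{\psi-h\psi}\le k^{T+2}2^{(w-R)/2}\norm\psi\le\eps\norm\psi .
\]
Expanding the product writes $h$ as a signed sum of at most $(1+k^22^{\lambda R})^T$ indicators of affine subspaces of dimension at most $d$. By Fact~\ref{fact:support}$(ii)$,
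\[
\xi(h\psi)\le(1+k^22^{\lambda R})^T\sqrt{k2^w}\,\norm\psi=2^{O(\lambda^4R)}\norm\psi .\qedhere
\]
\end{proof}

\subsection{Cutting a decomposition}

A partial sum of a decomposition can have far larger norm than the whole sum. The next lemma corrects a partial sum so that this does not happen. It places no bound on the sizes of the codes.

\begin{lemma}\label{lem:cut}
Let $\mathcal C=\sum_jC_j$ be the sum of at most $k$ pairwise separated CSS codes. Suppose $\psi=u+v+x$, where $x\in\mathcal C$ and
\[
|\supp u|\cdot|\supp\widehat v|\le2^{n-8\lambda}.
\]
Then there is $x'\in\mathcal C$ with $\norm{u+x'}\le\sqrt2\norm\psi$.
\end{lemma}
\begin{proof}
Let $A=\supp u$ and $\eta=2^{-2\lambda}$. Start with $A'=A$. While some unmarked block $D$ of one of the codes has $|D\cap A'|\ge\eta|D|$, mark it and add its points to $A'$.

We first bound the final size of $A'$. Let $M_j$ be the union of the marked blocks of $C_j$ at the end, and let $\mu=\sum_j|M_j|$. Different blocks of $C_j$ are disjoint, so each marked block $D$ of $C_j$ satisfies
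\[
\eta|D|\le|D\cap A|+\sum_{l\ne j}|D\cap M_l|.
\]
Separation gives $|M_j\cap M_l|\le2^{-3\lambda}(|M_j|+|M_l|)$. Summing over all marked blocks, we obtain
\[
\eta\mu\le k|A|+2k\,2^{-3\lambda}\mu\le k|A|+\eta\mu/2 .
\]
Hence $|A'|\le|A|+\mu\le2^{3\lambda}|A|$. The same procedure, applied to $B=\supp\widehat v$ and the codes $\widehat C_j$, gives $B'\supseteq B$ with $|B'|\le2^{3\lambda}|B|$.

Let $\mathcal E=\{f:\supp f\subseteq A'\}$ and $\mathcal F=\{f:\supp\widehat f\subseteq B'\}$. Let $\mathcal Z_j$ be the orthogonal complement in $C_j$ of $(C_j\cap\mathcal E)+(C_j\cap\mathcal F)$. We check that unit vectors from any two of these spaces have overlap at most $2^{-\lambda}$.
\begin{itemize}
\item For $\mathcal E$ and $\mathcal F$, use Fact~\ref{fact:support}$(i)$ and $|A'||B'|\le2^{n-2\lambda}$.
\item For $\mathcal Z_j$ and $\mathcal Z_l$, use separation.
\item A vector $z\in\mathcal Z_j$ vanishes on each marked block of $C_j$, because its restriction to that block lies in $C_j\cap\mathcal E$. On each unmarked block it has constant modulus, and less than an $\eta$ fraction of that block lies in $A'$. So $\norm{\one_{A'}z}\le2^{-\lambda}\norm z$. This handles $\mathcal Z_j$ and $\mathcal E$, and the Hadamard transform handles $\mathcal Z_j$ and $\mathcal F$.
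\end{itemize}
Write $x=\sum_j(e_j+f_j+z_j)$ with $e_j\in C_j\cap\mathcal E$, $f_j\in C_j\cap\mathcal F$ and $z_j\in\mathcal Z_j$. Then
\[
\psi=\Big(u+\sum_je_j\Big)+\Big(v+\sum_jf_j\Big)+\sum_jz_j ,
\]
and Fact~\ref{fact:orth} proves the lemma with $x'=\sum_je_j$.
\end{proof}

Fix an integer $m\ge1$. A \emph{grid} is a sequence of integers $D_b=D_0+10\lambda mb$ for $b\in\mathbb Z$. In a decomposition whose components have dimensions $d_i$, the $b$-th \emph{window} consists of the components with $|d_i-D_b|<5\lambda$. Different windows are disjoint. The decomposition is \emph{clean} for the grid if every window satisfies alternative $(ii)$ of Lemma~\ref{lem:cluster}.

\begin{lemma}\label{lem:clean}
Suppose $\psi$ has a decomposition into at most $k$ CSS states that is clean for some grid. Then, for $\eps\in(0,1)$,
\[
\xi_\eps(\psi)\le2^{O(\lambda^4(\lambda^4+\lambda m+\log(1/\eps)))}\norm\psi .
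\]
\end{lemma}
\begin{proof}
Let $u_b$ be the sum of the terms with $d_i\le D_b-5\lambda$, and $v_b$ the sum of those with $d_i\ge D_b+5\lambda$. Let $\mathcal C_b$ be the sum of the codes of the $b$-th window. We have
\[
|\supp u_b|\cdot|\supp\widehat v_b|\le k^22^{n-10\lambda}\le2^{n-8\lambda}.
\]
By Lemma~\ref{lem:cut}, there is $u_b'\in u_b+\mathcal C_b$ with $\norm{u_b'}\le\sqrt2\norm\psi$. Here $u_b'=0$ for all sufficiently small $b$, and $u_b'=\psi$ for all sufficiently large $b$. So the vectors $\psi_b=u_{b+1}'-u_b'$ sum to $\psi$, and each has norm at most $3\norm\psi$. At most $3k$ of them are nonzero, since $u_b$ changes at most $k$ times and at most $k$ windows are nonempty.

The vector $\psi_b$ lies in the span of $\mathcal C_b$, $\mathcal C_{b+1}$ and the components with $D_b-5\lambda<d_i\le D_{b+1}-5\lambda$. Regard each component as a code with $U=V$. We then have at most $3k$ codes, all with
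\[
\dim V\le D_{b+1}+5\lambda+6\lambda m,\qquad\dim U\ge D_b-5\lambda-6\lambda m .
\]
Thus $\psi_b$ is $(3k,32\lambda m)$-balanced. Apply Lemma~\ref{lem:balanced} to each $\psi_b$ with error $\eps/(9k)$ and add the approximations.
\end{proof}

\subsection{Upper bound on extent for arbitrary dimensions}

We make a decomposition clean by removing components. For a stabilizer group $S$, we use the identity from~\cite{SL26}
\begin{equation}\label{eq:povm}
\id=\Pi_S+\sum_{P\in S}\frac2{|S|}\,\Pi_P^- .
\end{equation}
Each $\Pi_P^-$ annihilates all components fixed by $S$. We treat Eq.~\eqref{eq:povm} as a measurement, so that we can discard unlikely sequences of outcomes.

A \emph{measurement tree} is a finite rooted tree with a group $S$ at each internal node. The edges leaving that node carry the projectors of Eq.~\eqref{eq:povm}, with their coefficients as weights. For a leaf $\nu$, let $M_\nu$ be the product of the projectors on its path, with later ones on the left, and let $w_\nu$ be the product of the weights. For a tree of depth at most $T$, induction gives
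\begin{equation}\label{eq:tree}
\sum_\nu w_\nu M_\nu^\dagger M_\nu=\id,\qquad\sum_\nu w_\nu\le3^T .
\end{equation}
On input $\psi\neq0$, the leaf $\nu$ has probability $w_\nu\norm{M_\nu\psi}^2/\norm\psi^2$.

\begin{lemma}\label{lem:tree}
Suppose that, in a measurement tree of depth at most $T$, leaves of total probability at least $1-\zeta$ satisfy $\xi_\eps(M_\nu\psi)\le\Xi\norm{M_\nu\psi}$. Then
\[
\xi_{\sqrt{\eps^2+\zeta}}(\psi)\le3^{T/2}\,\Xi\,\norm\psi.
\]
\end{lemma}
\begin{proof}
Let $y_\nu$ be the promised approximation at these leaves and $0$ at the others. Put $y=\sum_\nu w_\nu M_\nu^\dagger y_\nu$. By Eq.~\eqref{eq:tree}, the map $f\mapsto(\sqrt{w_\nu}M_\nu f)_\nu$ is an isometry, so its adjoint is a contraction. Hence
\[
\norm{\psi-y}^2\le\sum_\nu w_\nu\norm{M_\nu\psi-y_\nu}^2\le(\eps^2+\zeta)\norm\psi^2 .
\]
By Cauchy--Schwarz, $\xi(y)\le\Xi\sum_\nu w_\nu\norm{M_\nu\psi}\le3^{T/2}\Xi\norm\psi$.
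\end{proof}

\begin{lemma}\label{lem:phase}
Let $\psi\ne0$ be a linear combination of at most $k$ CSS states on $N>48\lambda m$ qubits. There is a measurement tree of depth at most $2k/m^2$ in which every $M_\nu\psi$ has a decomposition into at most $k$ CSS states. With probability at least $1/2$, this decomposition either is clean for some grid or has all its components in one CSS code with at most $3N/4$ logical qubits.
\end{lemma}
\begin{proof}
Call a component \emph{exposed} if its initial dimension is at distance less than $9\lambda$ from the initial grid. This holds for at most $18\lambda$ of the $10\lambda m$ possible grids. We can therefore choose a grid with at most $2k/m$ exposed components.

If the current decomposition is clean for the current grid, we stop. Otherwise Lemma~\ref{lem:cluster} gives a code with $q\le12\lambda m<N/4$ that contains at least $m$ components from one window. Its $Z$-type and $X$-type stabilizer groups have ranks summing to $N-q$. Let $G$ be one of them with rank at least $3N/8$, and let $\varphi$ be the normalized current vector. We choose $S$ as follows.
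\begin{itemize}
\item If some subgroup $G'\le G$ of rank at least $N/4$ has $\norm{\Pi_{G'}\varphi}^2\ge1/2$, take $S=G'$.
\item Otherwise take $S=G$.
\end{itemize}
Now perform the measurement in Eq.~\eqref{eq:povm}. On outcome $\Pi_S$ we stop and say that the process \emph{exits}. The projected components are then CSS states in a CSS code with at most $3N/4$ logical qubits.

On outcome $\Pi_P^-$, project all components and delete those that vanish. The $m$ selected components are among those deleted. Shift the grid by $-1$ if $G$ is of $Z$-type and by $+1$ if it is of $X$-type. A surviving component $\phi$ keeps its position relative to the grid unless $P\phi=-\phi$. In that case it moves by one, and we say that it \emph{slips}. If some component has now slipped $4\lambda$ times, we stop and declare \emph{failure}. Otherwise we repeat. We also stop on any branch whose vector is zero.

Until failure occurs, every component in a window is exposed. Each step needs $m$ surviving exposed components, and it either deletes them or exits. The depth is therefore at most $2k/m^2$. The following claim completes the proof.

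\begin{claim}\label{claim:drift}
Failure has probability at most $1/2$.
\end{claim}
\emph{Proof of the claim.}
Fix a component, and say that it is \emph{retired} when it is deleted or the process exits. Consider a step at which it has not been retired, and condition on the past. We show that at least one of
\begin{equation}\label{eq:slip}
\Pr[\text{slips}]\le4\Pr[\text{is retired}],\qquad\Pr[\text{slips}]\le2^{1-6\lambda}
\end{equation}
holds. If $S$ was chosen by the first rule, the process exits with probability at least $1/2$, so the first inequality holds.

Otherwise let $\phi$ be the current form of the component, and put $G_\phi=\{P\in G:P\phi=\phi\}$ and $p=|G_\phi|/|G|$. The outcome $\Pi_P^-$ has probability $(1-\bra\varphi P\ket\varphi)/|G|$. The Paulis that cause a slip form a coset of $G_\phi$, if there are any. Thus
\[
\Pr[\text{slips}]\le2p,\qquad\Pr[\text{is retired}]\ge p\big(1-\norm{\Pi_{G_\phi}\varphi}^2\big).
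\]
If $G_\phi$ has rank at least $N/4$, the last expression is at least $p/2$, because the first rule did not apply. This gives the first inequality in Eq.~\eqref{eq:slip}. If its rank is smaller, then $p\le2^{-N/8}\le2^{-6\lambda}$, which gives the second.

Call a step \emph{regular} if the first inequality holds, and let $s$ count the slips at regular steps so far. Consider the process that equals $(5/4)^s$ until retirement and $0$ afterwards. A regular step multiplies it in expectation by
\[
1+\tfrac14\Pr[\text{slips}]-\Pr[\text{is retired}]\le1,
\]
and other steps cannot increase it. It is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, $s$ reaches $4\lambda$ with probability at most $(4/5)^{4\lambda}\le2^{-\lambda}$. There are at most $k$ steps, so a slip at an irregular step has probability at most $k2^{1-6\lambda}$. A union bound over the components bounds the failure probability by $k2^{-\lambda}+k^22^{1-6\lambda}\le1/2$.
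\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extent}$(i)$]
Write $\ell=\log(2/\eps)$. If $\ell>\sqrt k$, then $(k\ell)^{1/3}>\sqrt k$ and the bound of~\cite{SL26} suffices. Assume from now on that $\ell\le\sqrt k$.

We first reduce the number of qubits. Apply Lemma~\ref{lem:cluster} to all components with parameter $k+1$, so that alternative $(ii)$ holds. By Fact~\ref{fact:orth} and Cauchy--Schwarz, the sums over the clusters have norms totalling at most $\sqrt{2k}\norm\psi$. It is thus enough to treat vectors on at most $12\lambda k$ qubits, with error $\eps/\sqrt{2k}$. Set
\[
J=\lceil\log_{4/3}k\rceil,\qquad\eps_0=\frac{\eps}{\sqrt{2k(J+1)}},\qquad L=\lceil2\log(1/\eps_0)\rceil,\qquad m=\lceil(kL)^{1/3}\rceil .
\]
Let $\Xi$ be the larger of $2^{24\lambda m}$ and the factor in Lemma~\ref{lem:clean} at error $\eps_0$. We prove by induction on $j$ that every vector $\psi$ of CSS rank at most $k$ on $N\le48\lambda m(4/3)^j$ qubits satisfies
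\begin{equation}\label{eq:induction}
\xi_{\eps_0\sqrt{j+1}}(\psi)\le3^{jm}\,\Xi\,\norm\psi .
\end{equation}

If $N\le48\lambda m$, expand $\psi$ in the computational basis. This covers $j=0$. Otherwise apply the tree of Lemma~\ref{lem:phase}. After a failure, apply the lemma again to the resulting vector, making at most $L$ attempts in all. The combined tree has depth at most $2kL/m^2\le2m$, and all attempts fail with probability at most $2^{-L}\le\eps_0^2$. Every other leaf satisfies Eq.~\eqref{eq:induction} with $j-1$ in place of $j$. This follows from Lemma~\ref{lem:clean} at a clean leaf and from the induction hypothesis at an exit. Lemma~\ref{lem:tree} now gives Eq.~\eqref{eq:induction} for $j$.

Take $j=J=O(\lambda)$ and sum over the clusters. For the original normalized state, we get
\[
\log\xi_\eps(\psi)\le O(\lambda^8+\lambda^5m+\lambda^4L).
\]
We have $L=O(\lambda\ell)$, $\ell\le(k\ell)^{1/3}$ and $\lambda^2=O(k^{1/3})$. So the right side is $O(\lambda^6(k\ell)^{1/3})$.
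\end{proof}

\subsection{Tomography results}

The protocols of~\cite{AD26,ADGG26} obtain bounded-extent tomography by boosting Theorem~\ref{thm:weak}. We need a version for approximate extent, and we include a short proof along the same lines. All subroutines below are run with failure probabilities summing to at most $\delta$.

\begin{lemma}\label{lem:boost}
Given $\eta\in(0,1/10]$, $\Xi\ge1$ and copies of an $n$-qubit state with $\xi_\eta(\psi)\le\Xi$, one can find a stabilizer decomposition $y=\sum_tc_t\phi_t$ within distance $5\eta$ of $\psi$, up to a global phase. The algorithm succeeds with probability at least $1-\delta$ and takes $\poly(n,\Xi,1/\eta,\log(1/\delta))$ time and copies. The number of terms and $\sum_t|c_t|$ are at most $\poly(\Xi/\eta)$.
\end{lemma}
\begin{proof}
Maintain a list of stabilizer states $\phi_1,\dots,\phi_T$, initially empty. Let $\Phi$ be the matrix with these columns and let $R=(\id+\Phi\Phi^\dagger)^{-1}$. For $T\ge1$,
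\[
R=\sum_{j\ge0}\frac{T^j}{(T+1)^{j+1}}\Big(\frac1T\sum_{t=1}^T\big(\id-\proj{\phi_t}\big)\Big)^j .
\]
This is a convex combination of products of known projectors, each of which is an average of two known unitaries. Truncating the series and using linear combinations of unitaries~\cite{CW12}, we can apply $R$ to a copy of $\psi$ with success probability $\norm{R\psi}^2$. The cost is polynomial in $n$, $T$ and the logarithm of the inverse implementation error, so this error can be absorbed into $\delta$.

In each round, estimate $\norm{R\psi}$ to within $\eta$, and stop if the estimate is at most $3\eta$. If we do not stop, put $\omega=R\psi/\norm{R\psi}$. Since $R\succeq R^2$, we have $\ip\psi\omega\ge\norm{R\psi}\ge2\eta$. So $\omega$ has overlap at least $\eta$ with a vector of extent at most $\Xi$, and its stabilizer fidelity is at least $\eta^2/\Xi^2$. Theorem~\ref{thm:weak} finds $\phi$ with
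\[
|\bra\phi R\ket\psi|^2\ge\beta:=4\eta^2\big(\eta^2/(2\Xi^2)\big)^{c_1}.
\]
Append $\phi$ to the list. By the Sherman--Morrison formula, $\bra\psi R\ket\psi$ decreases by
\[
\frac{|\bra\phi R\ket\psi|^2}{1+\bra\phi R\ket\phi}\ge\beta/2 .
\]
We therefore stop with $1\le T\le2/\beta$ and $\norm{R\psi}\le4\eta$.

It remains to approximate $\psi-R\psi=\Phi(\id+\Phi^\dagger\Phi)^{-1}\Phi^\dagger\psi$. The matrix $\Phi^\dagger\Phi$ can be computed classically. Hadamard tests estimate the numbers $\ip\psi{\phi_1}\ip{\phi_t}\psi$. As $|\ip{\phi_1}\psi|^2\ge\beta$, polynomially many tests give $\Phi^\dagger\psi$ to within $\eta$, up to a global phase. Both $(\id+\Phi^\dagger\Phi)^{-1}$ and $\Phi(\id+\Phi^\dagger\Phi)^{-1}$ have operator norm at most $1$. The stated bounds on the coefficients and the error follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Approximate extent is invariant under Clifford unitaries. Apply Theorem~\ref{thm:extent}$(i)$ and Lemma~\ref{lem:boost} with $\eta=\sqrt\eps/10$, and normalize the output.
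\end{proof}

For equal dimensions, the same argument with Theorem~\ref{thm:extent}$(ii)$ gives quasi-polynomial time, even under an unknown Clifford unitary. To reach polynomial time in the setting of Theorem~\ref{thm:poly}, we learn the restrictions of $\psi$ to a list of affine subspaces.

\begin{lemma}\label{lem:restriction}
Let $\ket\psi$ be as in Theorem~\ref{thm:poly}, and let $S$ be any set with $\gamma=\norm{\one_S\psi}^2>0$. Then the state $\one_S\psi/\sqrt\gamma$ has stabilizer fidelity at least $(\gamma/2K)^{O(1)}$.
\end{lemma}
\begin{proof}
Let $A=\supp\psi$ and $B=\supp\widehat\psi$. Fact~\ref{fact:support}$(i)$, applied to single points, gives $|\psi(x)|^2\le K/|A|$. Define
\[
S'=\{x\in S:|\psi(x)|^2\ge\gamma/(2|A|)\},\qquad f=\one_{S'}\psi.
\]
Then $\norm{\one_B\widehat f}\ge\ip f\psi\ge\gamma/2$. By Cauchy--Schwarz and Fourier inversion,
\[
\frac{(\gamma/2)^42^n}{|B|}\le2^n\sum_y|\widehat f(y)|^4=\sum_{x_1+x_2=x_3+x_4}f(x_1)f(x_2)\overline{f(x_3)f(x_4)}\le\frac{K^2}{|A|^2}\,\mathsf E(S').
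\]
Hence $\mathsf E(S')\ge\kappa|A|^3\ge\kappa|S'|^3$ with $\kappa=(\gamma/2)^4K^{-3}$. Also $|S'|\ge\mathsf E(S')^{1/3}\ge\kappa^{1/3}|A|$. Theorem~\ref{thm:pfr} gives an affine subspace $W$ with $|W|\le|A|$ and $|W\cap S'|\ge(\gamma/2K)^{O(1)}|A|$. Consequently
\[
\ip{\one_S\psi}{\one_W\psi}=\norm{\one_{S\cap W}\psi}^2\ge(\gamma/2K)^{O(1)} .
\]
By Fact~\ref{fact:support}$(ii)$, $\xi(\one_W\psi)\le\sqrt K$. Some stabilizer state in an optimal decomposition of $\one_W\psi$ therefore has the required overlap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first find affine subspaces $W_1,\dots,W_T$ that carry most of the weight of $\psi$. Let $S$ be the complement of the union of those found so far. Membership in $S$ can be measured efficiently. Estimate $\gamma=\norm{\one_S\psi}^2$ to within $\eps/16$, and stop if the estimate is at most $3\eps/16$.

If we do not stop, then $\gamma\ge\eps/8$, and we can obtain copies of $\omega=\one_S\psi/\sqrt\gamma$ by postselection. Lemma~\ref{lem:restriction} and Theorem~\ref{thm:weak} give a stabilizer state $\phi$ with $|\ip\phi\omega|^2\ge\tau$, where $\tau=(\eps/2K)^{O(1)}$. Append the affine subspace $W=\supp\phi$ to the list. Since $\norm{\one_W\omega}^2\ge\tau$, this lowers $\gamma$ by at least $\eps\tau/8$. Since $\phi$ has constant modulus on $W$, we also have $\tau\le|\supp\psi|/|W|$. Fact~\ref{fact:support}$(ii)$ then gives
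\begin{equation}\label{eq:piece}
\xi(\one_W\psi)\le\sqrt{K/\tau}.
\end{equation}
We stop with $T\le8/(\eps\tau)$ and $\gamma\le\eps/4$.

To keep the relative phases, we learn all the restrictions together. Let
\[
\Psi=\sum_{t=1}^T\ket t\otimes\one_{W_t}\psi .
\]
We have $3/4\le\norm\Psi^2\le T$, and $\xi(\Psi)\le T\sqrt{K/\tau}$ by Eq.~\eqref{eq:piece}. One copy of $\psi$ yields $\Psi/\norm\Psi$ with probability $\norm\Psi^2/T$: prepare a uniform superposition over $t$ and postselect on $x\in W_t$. Lemma~\ref{lem:boost} thus finds, in polynomial time, a stabilizer decomposition $y$ within $\sqrt{\eps/T}/4$ of $\Psi/\norm\Psi$, up to a global phase.

Define $\mathcal D\ket t\ket x=\ket x$ if $t$ is the first index with $x\in W_t$, and $\mathcal D\ket t\ket x=0$ otherwise. This is a partial isometry with $\mathcal D\Psi=\psi-\one_S\psi$. After fixing the global phase,
\[
\big\|\psi-\norm\Psi\,\mathcal Dy\big\|\le\sqrt\eps/2+\sqrt\eps/4 .
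\]
So $\mathcal Dy/\norm{\mathcal Dy}$ has fidelity at least $1-\eps$ with $\psi$.

We output $y$ and $W_1,\dots,W_T$. Each amplitude of $\mathcal Dy$ is either zero or a specified amplitude of $y$, and so can be computed efficiently. To prepare the output, prepare $y$ by a linear combination of unitaries, compute the first index $t$ from $x$ to erase the first register, and postselect. This succeeds with inverse polynomial probability, because the coefficients of $y$ have polynomial $\ell_1$ norm and $\norm{\mathcal Dy}\ge1/(4\sqrt T)$.

Finally, a sum of $k$ CSS states with dimensions in $[d-w,d]$ has $|\supp\psi|\le k2^d$ and $|\supp\widehat\psi|\le k2^{n-d+w}$. It satisfies the hypothesis with $K=k^22^w$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Superpositions of polynomially many CSS states of equal dimension can be learned efficiently, however much their terms cancel. For arbitrary dimensions and constant accuracy, Theorem~\ref{thm:cube} gives polynomial time up to $k=O((\log n)^3/(\log\log n)^{18})$. We have not tried to optimize the logarithmic factors.

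As observed in~\cite{Dut26}, an extent bound with exponent below $1/2$ yields a superquadratic rank lower bound. For CSS rank we obtain the following. It is much weaker than the bounds of~\cite{LZ26,LR26} for magic states, but it applies to every state of exponentially small stabilizer fidelity.

\begin{corollary}
Fix $c>0$, and let $\ket\omega$ be an $n$-qubit state of stabilizer fidelity at most $2^{-cn}$. Every state $\ket\psi$ with $|\ip\omega\psi|\ge1/2$ has CSS rank $\Omega(n^3/\log^{18}n)$. Any decomposition of $\ket\psi$ into CSS states of equal dimension has $2^{\Omega(n^{1/8})}$ terms.
\end{corollary}
\begin{proof}
If $\norm{\psi-y}\le1/4$, then $1/4\le|\ip\omega y|\le2^{-cn/2}\xi(y)$. So $\log\xi_{1/4}(\psi)\ge cn/2-2$. Now apply the two parts of Theorem~\ref{thm:extent}.
\end{proof}

Two questions remain. The first is whether the restriction on dimensions can be removed from Theorem~\ref{thm:poly}. Our proof of Theorem~\ref{thm:extent}$(i)$ locates the difficulty in cancellation that runs through a long range of consecutive dimensions. The second is whether the exponent $1/2$ can be lowered for general stabilizer components. Our argument depends on having two fixed bases in which every component attains equality in the uncertainty principle. A general list of stabilizer states has no such pair of bases, so another way of cutting the list would be needed.

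\end{document}
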